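# Cone norms, sums of truncated cones, and linear relations among distance functions of convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many closed convex cones $K_i$ induce, for each $p\in[1,+\infty]$, a "cone norm" on their sum. For $p=+\infty$, its unit ball is the set $\sum_i(K_i\cap B_X)$ from Jameson's property (G). We ask how much of the collection can be recovered from one cone norm. It is shown that, in Hilbert space and for $2<p<+\infty$, the cone norm carries exactly the same information as the number of cones through each nonzero point. For $p=+\infty$, the only further ambiguity is the reversal of rays whose unit vectors add up to zero; among reflexive spaces, this statement characterizes strict convexity. Both results come from a description of all linear relations among $q$-th powers, $1\le q<2$, of distances to arbitrary closed convex sets in a sufficiently smooth reflexive space. In Euclidean space, all exponents $q\ge1$ are treated for cones forming acute angles with one another. Exponents other than even integers are treated for polyhedral cones and, in dimension at least two, for compact convex sets with polyhedral tangent cones.

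**Key words.** cone norm – distance function – Euler characteristic – normal cone – property (G) – Steiner formula – strict convexity – tangent cone

## 1. Introduction

### Where sums of distances occur

**Property (G) and cone norms.** To study Jameson's property (G) [8], Bauschke, Borwein, and Li [2, Section 2] renormed the sum of finitely many cones by the cost of the cheapest decomposition. They pointed out that their notation is ambiguous, since different collections can have the same sum [2, Remark 1]. This suggests asking whether the **cone norm** determines the terms. By duality, the question concerns the function $\sum_i d^q(\cdot,C_i)$, which for $q=1$ and $q=2$ is the right-hand side of the error bounds in [2].

**Potentials and zonoids.** If the $C_i$ are singletons, this function is the **potential** of a measure. In Euclidean space, potentials determine measures unless $q$ is an even integer; see Rudin [11], and Gorin and Koldobskii [5] for other spaces. For hyperplanes through the origin and $q=1$, one obtains the uniqueness of the generating measure of a zonoid [13, Section 3.5]. These theorems allow general measures, but only sets of one fixed shape.

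**Sums of projections.** For $q=2$, differentiation leads to sums of **projections**. Zarantonello [14] (for cones) and Bauschke, Bui, and Wang [3] (for convex sets) determined when such a sum is a single projection.

**Euler calculus.** A linear combination of characteristic functions of compact convex sets can be recovered from its **Euler integrals** over all halfspaces or hyperplanes; see Groemer [6] and Schapira [12]. A sum of distances supplies much less: one moment, in the radius, of the Euler integrals over balls with a given centre. A related transform, with spheres in place of balls, is due to Ghrist and Robinson [4], who leave its inversion aside.

Our goal is to find out what a cone norm, or a sum of powers of distances, remembers about sets of arbitrary shape. We know of no earlier treatment of this question for cone norms.

### Notation

Throughout,

$$Y \text{ is a real reflexive Banach space and } X:=Y^*.$$

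The two are identified when they are Hilbert spaces; *Euclidean* means finite-dimensional Hilbert. The symbols $B_X$, $S_X$, $B(z;r)$ (a closed ball), $K^\ominus$, $T_C(y)$, $N_C(y)$, $P_C$, and the acronyms TFAE and WLOG, are as in [2]. The function equal to $1$ on a set $S$ and to $0$ elsewhere is written $[S]$. We let $\mathcal L$ be the set of continuous affine functions on $Y$ whose linear part lies in $S_X$. The exponents $p$ and $q$ are always conjugate.

### Main definitions and results

Let $\mathcal K=\{K_1,\dots,K_m\}$ be a collection of closed convex cones in $X$, repetitions allowed.

**Cone norm** [2]. $\|x\|_{\mathcal K,p}:=\min\{\|(\|x_i\|)_i\|_p : x_i\in K_i,\ \sum_i x_i=x\}$, with value $+\infty$ outside $\sum_iK_i$.

**Multiplicity.** $\mu_{\mathcal K}:=\sum_i[K_i]$.

Collections with the same multiplicity off the origin have the same cone norms (Propositions 1–3). For instance, $\{A,B\}$ cannot be told from $\{A\cup B,A\cap B\}$ when $A\cup B$ is convex. So the multiplicity is the most one can hope to recover. We prove the following.

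**R1** In Hilbert space, every linear relation among the $d^q(\cdot,C_i)$, $1<q<2$, comes from a relation among the $[C_i]$ and the constant $1$. For $q=1$, the only additional relations come from halfspaces. The $C_i$ are arbitrary closed convex sets.

**R2** In Hilbert space, each cone norm with $2<p<+\infty$ determines the multiplicity off the origin.

**R3** The set $\sum_i(K_i\cap B_X)$ always determines the multiplicity off the origin, up to reversing rays whose unit vectors sum to zero, if and only if $X$ is strictly convex.

**R4** In Euclidean space, the conclusion of R2 holds for all $p>1$ if the cones being compared form acute angles with one another, and for all noninteger $q$ if they are polyhedral. In dimension at least two, $\sum_id^q(\cdot,C_i)$ determines $\sum_i[C_i]$ among compact convex sets with polyhedral tangent cones exactly when $q$ is not an even integer.

There are two applications, both for Hilbert space and $2<p<+\infty$.

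**A1** A description of the collections whose cone norm is even, or proportional to the given norm.

**A2** A stability version of R2 that does not depend on the dimension.

Results R1–R3 are proved by induction on the number of sets, which is why neither the dimension nor any boundary regularity enters. For $1<p<2$ our answer is partial; see Remark 3.

### Plan of the paper

Section 2 relates multiplicities to normal cones. Result R1 is proved in Section 3, and R2, R3, A1, A2 in Section 4. The last section uses the Steiner formula to obtain R4.

## 2. Multiplicities, distances, and normal cones

From now on, $C_1,\dots,C_m$ are nonempty closed convex sets in $Y$, $c_1,\dots,c_m$ are real numbers, and $q\ge1$. We set

$$C:=\bigcap_iC_i\ \text{ (possibly empty)},\qquad \varphi:=\sum_ic_i[C_i],\qquad f:=\sum_ic_i\,d^q(\cdot,C_i).$$

### Consequences of the Euler characteristic

**Fact 1.** (Hadwiger [7]; see also [1, Section I.7]) *Suppose $E_1,\dots,E_m$ are closed convex sets in a normed space, possibly empty, with $\sum_ic_i[E_i]=0$. Then $\sum_{E_i\ne\emptyset}c_i=0$.*

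The usual statement concerns compact sets in finite dimensions. To reduce to it, pick a point in each nonempty $E_i$ and intersect all the sets with the convex hull of these points. The next two propositions are forms of well-known valuation properties [1, 13].

**Proposition 1.** *Suppose $\varphi$ is constant. Then $\sum_{d(z,C_i)=r}c_i=0$, $\forall z\in Y$, $\forall r>0$. In particular, $f=0$.*

*Proof.* By reflexivity, $C_i$ meets $B(z;r)$ exactly when $d(z,C_i)\le r$. Apply Fact 1 to $\sum_ic_i[C_i\cap B(z;r)]-\varphi\,[B(z;r)]=0$. It shows that $\sum_{d(z,C_i)\le r}c_i$ does not depend on $r\ge0$. □

**Definition 1.** A function on $X$ is *skew* if its restriction to $X\setminus\{0\}$ is odd and vanishes outside finitely many lines through $0$.

**Proposition 2.** *Suppose $C_i=K_i^\ominus$, where the $K_i$ are closed convex cones in $X$. Let $\mu:=\sum_ic_i[K_i]$. Then:*

*(i) $\varphi$ is constant if and only if $\mu=0$ on $X\setminus\{0\}$.*

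*(ii) $\mu$ is skew if and only if there are finitely many $\ell_k\in\mathcal L$ and reals $c,a_k$ with*

$$\varphi=c+\sum_ka_k\operatorname{sgn}\ell_k. \tag{1}$$

*Proof.* If $\mu=0$, then $\sum_ic_i=\mu(0)=0$. Fact 1 for the sets $\{x\in K_i:\langle x,y\rangle\ge1\}$ gives $\sum_{y\notin C_i}c_i=0$, so $\varphi(y)=0$, $\forall y$. By symmetry, polarity induces a linear bijection between the spans of the characteristic functions of closed convex cones in $X$ and in $Y$. It sends $[\{0\}]$ to $1$, which proves (i).

It also sends $[\mathbb R_+(-u)]-[\mathbb R_+u]$ to $\operatorname{sgn}\langle u,\cdot\rangle$. This proves (ii), provided the $\ell_k$ in (1) can be taken linear. They can: $\varphi(z)=\lim_{t\downarrow0}\varphi(tz)$, and the terms with $\ell_k(0)\ne0$ become constant in the limit. □

**Proposition 3.** (see also [2, Proposition 6]) *Suppose $1\le p\le+\infty$. The unit ball of $\|\cdot\|_{\mathcal K,p}$ is weakly compact and convex, with support function $\|(d(\cdot,K_i^\ominus))_i\|_q$. Hence, for $p>1$, two collections $\mathcal K,\mathcal K'$ have the same cone norm if and only if $\sum_id^q(\cdot,K_i^\ominus)=\sum_jd^q(\cdot,K_j'^{\,\ominus})$.*

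*Proof.* The unit ball is the image of a weakly compact convex subset of $X^m$ under addition. Use the standard formula $\sup\langle K\cap B_X,y\rangle=d(y,K^\ominus)$ and the duality of the $p$- and $q$-norms. □

### Passing to tangent cones

For $y\in Y$, define

$$f_y:=\sum_{i:\,y\in C_i}c_i\,d^q(\cdot,T_{C_i}(y)),\qquad \mu_y:=\sum_{i:\,y\in C_i}c_i\,[N_{C_i}(y)].$$

If $y\notin C$, these sums have fewer than $m$ terms. If $y\in C_i$, the sets $(C_i-y)/t$ increase as $t\downarrow0$ and their union is dense in $T_{C_i}(y)$. Thus

$$d(y+th,C_i)/t\to d(h,T_{C_i}(y)),\quad\forall h\in Y. \tag{2}$$

**Definition 2.** Suppose $1\le q<2$. The space $Y$ has *property $(S_q)$* if $\|y+th\|+\|y-th\|-2\|y\|=o(t^q)$ as $t\downarrow0$, $\forall y\ne0$, $\forall h$.

Property $(S_1)$ is smoothness of $Y$; equivalently, strict convexity of $X$. It follows from each $(S_q)$. Hilbert spaces have $(S_q)$ for all $q<2$.

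**Proposition 4.** *Suppose $1\le q<2$ and $Y$ has $(S_q)$. Then $d(\cdot,C_i)$ is Gâteaux differentiable outside $C_i$, and for every $y$ there is $b\in X$ with*

$$f(y+th)=f(y)+t\langle b,h\rangle+t^qf_y(h)+o(t^q),\quad\forall h\in Y.$$

*Proof.* Suppose $y\notin C_i$. Let $u$ be a subgradient of $d:=d(\cdot,C_i)$ at $y$, and let $c$ be a nearest point to $y$ in $C_i$. The two numbers $d(y\pm th)-d(y)\mp t\langle u,h\rangle$ are nonnegative. Their sum is at most $\|y-c+th\|+\|y-c-th\|-2\|y-c\|=o(t^q)$. So $d$ has a first-order expansion with remainder $o(t^q)$. Since $d(y)>0$ and $q<2$, so has $d^q$. For the remaining indices, use (2). □

### From normal cones back to the sets

In this subsection, $Y$ is smooth and $q\ge1$ is arbitrary. For $z\notin C_i$, let $\ell_{i,z}$ be the *tangent* of $d(\cdot,C_i)$ at $z$, *i.e.*, its unique affine minorant that is exact at $z$. Evaluation at a nearest point shows that $\ell_{i,z}\in\mathcal L$. A member of $\mathcal L$ minorizes $d(\cdot,C_i)$ exactly when it is nonpositive on $C_i$. Hence, for $\ell\in\mathcal L$ with $r:=\ell(z)>0$,

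$$z\notin C_i\text{ and }\ell_{i,z}=\ell\iff \ell\le0\text{ on }C_i\text{ and }C_i\cap B(z;r)\ne\emptyset. \tag{3}$$

Let $w(z,\ell)$ be the sum of the $c_i$ over all $i$ with $z\notin C_i$ and $\ell_{i,z}=\ell$. It vanishes unless $\ell(z)>0$, and

$$\varphi(z)=\sum_ic_i-\sum_\ell w(z,\ell),\qquad f(z)=\sum_{\ell:\,\ell(z)>0} w(z,\ell)\,\ell(z)^q. \tag{4}$$

**Proposition 5.** *Suppose $w(z,\ell)\ne0$, and let $u$ be the linear part of $\ell$. Then there is $y\in B(z;\ell(z))$ with $\ell(y)=0$ and $\mu_y(u)\ne0$. If this $y$ lies in $C$, then $\ell$ is the tangent of $d(\cdot,C)$ at $z$.*

*Proof.* Let $F:=B(z;\ell(z))\cap\{\ell\le0\}$ and $I:=\{i:\ell\le0\text{ on }C_i\}$. Since $\ell$ vanishes on $F$, we have $\mu_y(u)=\sum_{i\in I}c_i[C_i\cap F](y)$, $\forall y\in F$. By (3), $w(z,\ell)$ is the sum of the $c_i$ with $i\in I$ and $C_i\cap F\ne\emptyset$. Fact 1 now yields $y$. As $I\ne\emptyset$, we have $\ell\le0$ on $C$, and the last assertion is (3) for the set $C$. □

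**Proposition 6.** *Suppose $f=0$, and $\mu_y=0$ on $X\setminus\{0\}$ for every $y\notin C$. Then $\varphi$ is constant.*

*Proof.* Fix $z$. By Proposition 5, $w(z,\ell)\ne0$ for at most one $\ell$, namely the tangent of $d(\cdot,C)$. The second formula in (4) excludes this one too. The first then gives $\varphi(z)=\sum_ic_i$. □

**Definition 3.** A function $\ell\in\mathcal L$ with linear part $u$ is *exceptional* if there is $y$ such that $\ell(y)=0$, $\mu_y(-u)\ne0$, and $u$ is an isolated point of $\{x\in S_X:\mu_y(x)\ne0\}$.

**Proposition 7.** *There are only finitely many exceptional functions.*

*Proof.* For each exceptional $\ell$, choose $y$ as in Definition 3 and form the nonempty sets

$$I:=\{i:y\in C_i,\ u\in N_{C_i}(y)\},\qquad J:=\{j:y\in C_j,\ -u\in N_{C_j}(y)\}.$$

Suppose $\ell'$, with linear part $u'$, produces the same pair $(I,J)$. Then $\ell'\le0$ on $C_i$, $\forall i\in I$, and $\ell'\ge0$ on $C_j$, $\forall j\in J$. All these sets contain $y$. So $\ell'(y)=0$ and $u'\in N_{C_i}(y)$, $\forall i\in I$.

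Normal cones are closed and convex; hence, for small $\epsilon>0$, the vector $u+\epsilon u'$ is normal to $C_i$ at $y$ precisely for $i\in I$. Thus $\mu_y(u+\epsilon u')=\mu_y(u)\ne0$. Since $u$ is isolated, $u'=\pm u$ and therefore $\ell'=\pm\ell$. □

**Proposition 8.** *Suppose $\mathcal G\subseteq\mathcal L$ is finite, $\Omega\subseteq Y$ is dense, and $w(z,\ell)=0$ whenever $z\in\Omega$ and $\ell\notin\mathcal G$. Then $\varphi=\sum_ic_i-\sum_{\ell\in\mathcal G}b_\ell\,[\{\ell>0\}]$, for some reals $b_\ell$.*

*Proof.* Give $\mathcal L$ the topology of pointwise convergence. Each map $z\mapsto\ell_{i,z}$ is continuous outside $C_i$, because the Gâteaux derivative of a continuous convex function is norm-to-weak* continuous [9, Proposition 2.8].

Fix $z_0\in Y$ and $\ell\in\mathcal L$ with $\ell(z_0)>0$. Choose pairwise disjoint neighborhoods of the members of the finite set $\mathcal G\cup\{\ell\}\cup\{\ell_{i,z_0}:z_0\notin C_i\}$. Let $U$ be that of $\ell$; WLOG its members are positive at $z_0$. If $z_0\in C_i$, then no $\ell_{i,z}$ lies in $U$. If $z_0\notin C_i$ and $z$ is near $z_0$, then $\ell_{i,z}\in U$ exactly when $\ell_{i,z_0}=\ell$. Hence

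$$\sum_{\ell'\in U}w(z,\ell')=w(z_0,\ell),\quad\text{for all $z$ near $z_0$}.$$

Taking $z\in\Omega$ shows that $w(z_0,\ell)=0$ if $\ell\notin\mathcal G$. So the hypothesis holds with $\Omega=Y$, and the display reads $w(z,\ell)=w(z_0,\ell)$. Thus $w(\cdot,\ell)$ is a constant $b_\ell$ on the connected set $\{\ell>0\}$. Apply (4). □

## 3. All linear relations for exponents below two

**Theorem 1.** *Suppose $1<q<2$ and $Y$ has $(S_q)$. Then $\sum_ic_i\,d^q(\cdot,C_i)=0$ if and only if $\sum_ic_i[C_i]$ is constant.*

*Proof.* "⇐": Proposition 1. "⇒": We use induction on $m$, the case $m=0$ being trivial. Let $y\notin C$. Since $f=0$ and $q>1$, Proposition 4 gives $b=0$ and then $f_y=0$. This relation has fewer than $m$ terms, so $\sum_{y\in C_i}c_i[T_{C_i}(y)]$ is constant. By Proposition 2.(i), $\mu_y=0$ on $X\setminus\{0\}$. Proposition 6 completes the induction. □

**Theorem 2.** *Suppose $Y$ is smooth and $q=1$, so that $f=\sum_ic_i\,d(\cdot,C_i)$. Then TFAE:*

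*(i) $f$ is Gâteaux differentiable everywhere.*

*(ii) $f$ is affine.*

*(iii) $\varphi$ has the form (1).*

*In this case, $f=-\sum_ka_k\ell_k$.*

*Proof.* "(iii)⇒(ii)": We have $\operatorname{sgn}\ell=[\{\ell\ge0\}]-[\{\ell\le0\}]$, and the distances to these halfspaces are $(-\ell)^+$ and $\ell^+$. Proposition 1 yields $f=-\sum_ka_k\ell_k$. "(ii)⇒(i)": clear. The remaining implications take three steps.

*Step 1. If (i) and the hypothesis of Proposition 8 hold, then so does (iii).*

WLOG $\mathcal G=-\mathcal G$. Propositions 8 and 1 give $f=\sum_{\ell\in\mathcal G}b_\ell\,\ell^+$. Each hyperplane $\{\ell=0\}$ has a point lying on none of the other hyperplanes. Differentiability there forces $b_{-\ell}=-b_\ell$. The formula for $\varphi$ in Proposition 8 is therefore of the form (1).

*Step 2.* "(ii)⇒(iii)".

We use induction on $m$. For $y\notin C$, the function $f_y$ is linear (Proposition 4) and has fewer than $m$ terms. By the induction hypothesis and Proposition 2.(ii), $\mu_y$ is skew. So, by Proposition 5, every $\ell$ with $w(z,\ell)\ne0$ is exceptional or is the tangent of $d(\cdot,C)$ at $z$.

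The set $\Omega:=Y\setminus\bigcup_i\operatorname{bd}C_i$ is dense. For $z\in\Omega$, the affine functions $f$ and $\sum_\ell w(z,\ell)\ell$ have the same value and derivative at $z$, so they are equal. If $\ell$ is not exceptional and $w(z,\ell)\ne0$, it follows that

$$\ell=\frac1{w(z,\ell)}\Big(f-\sum_{\ell'\text{ exceptional}}w(z,\ell')\,\ell'\Big).$$

Every value of $w$ is a sum of some of the $c_i$. In view of Proposition 7, the right-hand side ranges over a finite set independent of $z$. Step 1 applies.

*Step 3.* "(i)⇒(iii)".

Now $f_y$ is linear for every $y$, so every $\mu_y$ is skew, by Step 2 and Proposition 2.(ii). By Proposition 5, $w(z,\ell)=0$ unless $\ell$ is exceptional. Use Proposition 7 and Step 1. □

**Corollary 1.** *Suppose $1\le q<2$, $Y$ has $(S_q)$, $\dim Y\ge2$, and each $C_i$ is bounded. Then $f=0$ if and only if $\varphi=0$.*

*Proof.* The function $\varphi$ has bounded support. So it is neither a nonzero constant nor a function of the form (1) that jumps across a hyperplane. Apply Theorems 1 and 2. □

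## 4. What a cone norm determines

### Uniqueness

**Theorem 3.** *Suppose $2<p<+\infty$ and $X$ is a Hilbert space; more generally, suppose $2<p<+\infty$ and $Y$ has $(S_q)$. Then two finite collections of closed convex cones satisfy $\|\cdot\|_{\mathcal K,p}=\|\cdot\|_{\mathcal K',p}$ if and only if $\mu_{\mathcal K}=\mu_{\mathcal K'}$ on $X\setminus\{0\}$.*

*Proof.* Proposition 3, Theorem 1, and Proposition 2.(i). □

**Theorem 4 (sums of truncated cones).** *TFAE:*

*(i) $X$ is strictly convex.*

*(ii) Two finite collections of closed convex cones in $X$ satisfy $\sum_i(K_i\cap B_X)=\sum_j(K'_j\cap B_X)$ exactly when there are $u_1,\dots,u_s\in S_X$, $s\ge0$, with $\sum_ku_k=0$ and*

$$\mu_{\mathcal K}-\mu_{\mathcal K'}=\sum_k\big([\mathbb R_+u_k]-[\mathbb R_+(-u_k)]\big)\quad\text{on }X\setminus\{0\}. \tag{5}$$

*Proof.* "(i)⇒(ii)": Let $f$ be the difference of the two support functions, as given by Proposition 3. If (5) holds, then Propositions 2.(i) and 1 yield

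$$f=\sum_k\big(\langle u_k,\cdot\rangle^+-\langle-u_k,\cdot\rangle^+\big)=\Big\langle\sum_ku_k,\cdot\Big\rangle.$$

It remains to see that $f=0$ implies (5). By Theorem 2 and Proposition 2.(ii), $\mu_{\mathcal K}-\mu_{\mathcal K'}$ is skew. Being integer-valued, it has the form (5).

"(ii)⇒(i)": Suppose $S_X$ contains a segment with endpoints $a\ne b$. After shortening it, $\|b-a\|=1/k$ for a positive integer $k$. Let $K:=\operatorname{cone}\{a,b\}$, so that $\Delta:=K\cap B_X=\operatorname{conv}\{0,a,b\}$. The hexagon $2(\Delta-\Delta)$ is the sum of the segments with endpoints $\pm a$, $\pm b$, and $\pm(b-a)$.

Let $\mathcal K$ consist of $2k$ copies each of $K$ and $-K$. Let $\mathcal K'$ consist of $k$ copies each of $\mathbb Ra$ and $\mathbb Rb$, and one copy of $\mathbb R(b-a)$. Both sums of truncated cones equal $2k(\Delta-\Delta)$, yet (5) fails on $K$. □

*Example 1.* Three rays at mutual angles $2\pi/3$ in the Euclidean plane give the same regular hexagon as their negatives. So the ambiguity in Theorem 4 does occur.

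*Remark 1.* Theorem 3 is false for $p=2$: by Moreau's decomposition, $\{K,K^\ominus\}$ and $\{X\}$ have the same cone norm in Hilbert space. For $p=1$ the unit ball is $\operatorname{conv}\bigcup_i(K_i\cap B_X)$; if $X$ is strictly convex, it determines $\bigcup_iK_i$ and nothing more.

### Applications

**Corollary 2.** *Suppose $X$ is a Hilbert space and $2<p<+\infty$. Then:*

*(i) $\|\cdot\|_{\mathcal K,p}$ is even if and only if $\mu_{\mathcal K}$ is even.*

*(ii) $\|\cdot\|_{\mathcal K,p}=\rho^{-1}\|\cdot\|$, where $\rho>0$, if and only if every nonzero point lies in exactly $\rho^q$ of the cones.*

*Proof.* (i): Compare $\mathcal K$ with $\{-K_1,\dots,-K_m\}$. (ii): By Proposition 3, the equality of norms means $\sum_id^q(\cdot,K_i^\ominus)-\rho^qd^q(\cdot,X^\ominus)=0$. Use Theorem 1 and Proposition 2.(i). □

*Remark 2.* Evenness is a real restriction: the homogeneity stated in [2, Proposition 1.(ii)] can fail for negative scalars. For $\{\mathbb R_+,\mathbb R_+,\mathbb R_-\}$, the points $1$ and $-1$ have cone norms $2^{-1/q}$ and $1$.

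**Corollary 3 (dimension-free stability).** *Suppose $2<p<+\infty$, $m\ge1$, and $\eta>0$. Then there is $\epsilon>0$, depending only on these numbers, with the following property. If two collections of $m$ closed convex cones in a Hilbert space satisfy*

$$(1+\epsilon)^{-1}\|\cdot\|_{\mathcal K,p}\le\|\cdot\|_{\mathcal K',p}\le(1+\epsilon)\|\cdot\|_{\mathcal K,p},$$

*then, for every unit vector $x$, the increasing rearrangements of $(d(x,K_i))_i$ and $(d(x,K'_i))_i$ differ by at most $\eta$ in each entry.*

*Proof.* Otherwise take counterexamples $X_k,\mathcal K_k,\mathcal K_k',x_k$ for $\epsilon=1/k$. The ultraproduct of the $X_k$ along a free ultrafilter is a Hilbert space. In it, let $K_i$ be the closure of the set of classes of bounded sequences from $(K_{i,k})_k$, and define $K_i'$ likewise.

Distances to these cones are the ultralimits of the corresponding distances in $X_k$. The same holds for the polars, since $d^2(\cdot,K^\ominus)=\|\cdot\|^2-d^2(\cdot,K)$. By Proposition 3, the two limit collections have the same cone norm. By Theorem 3, their multiplicities agree off the origin; at the origin both equal $m$. By Proposition 1, the two lists of distances from the class of $(x_k)$ agree up to order. This contradicts the choice of the $x_k$. □

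## 5. Larger exponents in Euclidean space

In this section, $X=Y$ is Euclidean of dimension $n$, and $\partial_v$ denotes differentiation in the direction $v$.

### Removing the distant sets

Proposition 4 breaks down for $q\ge2$, because a distance function need not be twice differentiable outside its set. It is, however, smooth along normal rays, and the Steiner formula lets us use this to every order.

**Fact 2.** (local Steiner formula; [13, Section 4.2]) *Suppose $E$ is a nonempty compact convex set. There are nonnegative Borel measures $\Theta_0,\dots,\Theta_{n-1}$ on $\{(a,u):a\in E,\ u\in N_E(a)\cap S_X\}$ such that, for every bounded Borel function $F$ with compact support,*

$$\int_{X\setminus E}F=\sum_k\int\!\!\int_0^\infty F(a+su)\,s^k\,ds\,d\Theta_k(a,u).$$

**Proposition 9.** *Suppose $f=0$, $y\in X$, and $N>q$ is an integer. Let $v_j:=y-P_{C_j}(y)$ and $D:=\prod_{j:\,y\notin C_j}\partial_{v_j}^N$. Then $Df_y=0$ in the sense of distributions.*

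*Proof. Step 1.* If $y\notin E:=C_j$ and $v:=v_j/\|v_j\|$, then every test function $\psi$ satisfies

$$\int d^q(y+th,E)\,\partial_v^N\psi(h)\,dh=O(t^N)\quad\text{as }t\downarrow0. \tag{6}$$

Intersecting $E$ with a large ball does not change its distance function near $y$, so WLOG $E$ is compact. Let $\psi$ be supported in $B(0;R)$. For small $t$, Fact 2 turns the integral into

$$t^{-n}\sum_k\int\!\!\int_0^\infty s^{q+k}\,(\partial_v^N\psi)\Big(\frac{a+su-y}t\Big)\,ds\,d\Theta_k(a,u).$$

Only points $a+su\in B(y;Rt)$ contribute. For these, $s=d(y,E)+O(t)$ and $\|u-v\|=O(t)$ uniformly, because $P_E$ is nonexpansive. On each ray, expand

$$\partial_v^N=\sum_l\binom Nl\partial_u^l\,\partial_{v-u}^{N-l}.$$

The function $\partial_{v-u}^{N-l}\psi$ is $O(t^{N-l})$. Each $\partial_u$ acts as $t\,d/ds$, and we move it onto $s^{q+k}$ by integrating by parts. Since $s$ stays near $d(y,E)>0$, the resulting integrand is bounded by a constant times $t^Ns^k\,[B(y;Rt)](a+su)$. By Fact 2 again, the total is $O(t^{N-n}\operatorname{vol}B(y;Rt))=O(t^N)$.

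*Step 2.* Divide $\int f(y+th)\,D\psi(h)\,dh=0$ by $t^q$ and let $t\downarrow0$. The terms with $y\notin C_j$ tend to zero by (6). By (2) and dominated convergence, the others tend to $\int f_y\,D\psi$. □

### Cones forming acute angles

**Theorem 5.** *Suppose $q\ge1$ and $K_1,\dots,K_m$ are closed convex cones such that $\langle x,x'\rangle>0$ for all nonzero $x\in K_i$, $x'\in K_j$ with $i\ne j$. If $\sum_ic_i\,d^q(\cdot,K_i^\ominus)=0$, then $\sum_ic_i[K_i]=0$ on $X\setminus\{0\}$.*

*Hence two collections drawn from these cones that have the same cone norm, for one $p\in\,]1,+\infty]$, have the same multiplicity off the origin.*

*Proof.* Let $C_i:=K_i^\ominus$ and use induction on $m$. Fix $y\notin C$ and let $I:=\{i:y\in C_i\}$. For $i\in I$, we have $N_{C_i}(y)=K_i\cap\{y\}^\perp$ [2, Proposition 18]. So $f_y$ vanishes on the open cone

$$W:=\{h:\langle h,x\rangle<0,\ \forall x\in K_i\cap S_X,\ \forall i\in I\}.$$

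For $j\notin I$, the vector $v_j=P_{K_j}(y)$ is a nonzero member of $K_j$. Thus $-v_j\in W$, and $W+\mathbb Rv_j=X$.

A distribution that vanishes on $W$ and is annihilated by $\partial_{v_j}$ is therefore zero. All derivatives of $f_y$ vanish on $W$, so the factors of $D$ in Proposition 9 can be removed one at a time. This gives $f_y=0$.

The cones $N_{C_i}(y)$, $i\in I$, inherit the hypothesis, and there are fewer than $m$ of them. Hence $\mu_y=0$ on $X\setminus\{0\}$. Now apply Propositions 6 and 2.(i). The last statement follows from Proposition 3. □

*Example 2.* Right angles cannot be admitted. For $p=2$, a quadrant has the same cone norm as the pair of its edges.

### Polyhedral cones

**Proposition 10.** *Suppose $q\ge1$ is not an even integer, $K_1,\dots,K_m$ are polyhedral cones, and $v_1,\dots,v_s$ are nonzero vectors, $s\ge0$. Let $Z:=\{0\}\cup\bigcup_l\{v_l\}^\perp$ and $\mu:=\sum_ic_i[K_i]$. Suppose further that, as a distribution,*

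$$\partial_{v_1}\cdots\partial_{v_s}\sum_ic_i\,d^q(\cdot,K_i^\ominus)=0.$$

*Then, outside $Z$, $\mu$ agrees with a skew function. If $q$ is not an integer, then $\mu=0$ outside $Z$.*

*Proof.* Recall that $d(\cdot,K^\ominus)=\|P_K(\cdot)\|$. Choose a finite arrangement of hyperplanes with intersection $\{0\}$ such that each $K_i$ is a union of its faces. Then $\mu$ is a linear combination of characteristic functions of closed faces, and by Propositions 1 and 2 this rewriting preserves the sum of distance powers.

A face inside $Z$ is $\{0\}$ or lies in some $\{v_l\}^\perp$. Its term is zero or is annihilated by $\partial_{v_l}$, so it may be dropped. Thus WLOG the $K_i$ are distinct faces, none is contained in $Z$, and all $c_i\ne0$.

Let $K_1$ have the largest dimension, let $V:=\operatorname{span}K_1$, and assume $\dim V\ge2$. Pick an open ball in $\operatorname{ri}K_1+V^\perp$ on which each $P_{K_i}$ equals $P_{L_i}$, where $L_i$ is the span of a face of $K_i$. Then $L_1=V$. For $i\ne1$ we have $V\not\subseteq L_i$; otherwise $K_i$ would span $V$ and meet $\operatorname{ri}K_1$.

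Differentiate once more in a direction from $L_i^\perp\setminus V^\perp$, for each $i\ne1$. Only the first term survives, so $\partial_{e_1}\cdots\partial_{e_r}\|x\|^q=0$ on an open subset of $V$, for some nonzero $e_1,\dots,e_r\in V$. By induction on $r$, this derivative equals $\|x\|^{q-2r}Q(x)$, where $Q$ is a polynomial on $V$ with

$$Q(x)\equiv q(q-2)\cdots(q-2r+2)\prod_l\langle e_l,x\rangle\pmod{\|x\|^2}.$$

The numerical factor is nonzero, and the irreducible real polynomial $\|x\|^2$ divides no product of nonzero real linear forms. So $Q\ne0$, a contradiction.

Hence all remaining $K_i$ are rays. Fix a line containing one of them, and let $a,b$ be the coefficients of its two rays. Annihilating the other lines as above, we see that $a(t^+)^q+b((-t)^+)^q$ is a polynomial in $t$. This forces $a=-b$ if $q$ is odd, and $a=b=0$ if $q$ is not an integer. □

**Corollary 4.** *Suppose $n\ge2$ and $1<p\le+\infty$. Among collections of polyhedral cones, $\|\cdot\|_{\mathcal K,p}$ determines $\mu_{\mathcal K}$ off the origin if and only if $q$ is not an integer.*

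*Proof.* "⇐": Propositions 3 and 10, with $s=0$. "⇒": Let $q$ be an integer, $M>q$ odd, and $u_1,\dots,u_M$ the vertices of a regular polygon inscribed in a unit circle centred at $0$. The sum $\sum_k\langle u_k,\cdot\rangle^q$ does not change when the polygon is rotated in its plane; for odd $q$, it is therefore zero. So for odd $q$, the rays $\mathbb R_+u_k$ and their negatives give the same cone norm. For even $q$, the lines $\mathbb Ru_k$ and any such rotation of them do. □

### Compact sets with polyhedral tangent cones

This class contains polytopes, smooth convex bodies, and all compact convex subsets of the plane. It also contains the bounded solution sets of finitely many differentiable convex inequalities satisfying the basic constraint qualification [2, Definition 6] at every solution.

**Proposition 11.** *Suppose $A$ is compact convex with support function $\sigma$, and $E$ is closed convex, both nonempty. Then, for almost every $u$, the point $y:=\nabla\sigma(u)$ exists and either $y\in E$ or $\langle u,y-P_E(y)\rangle\ne0$.*

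*Proof.* The gradient exists almost everywhere. Let $g:=\operatorname{Id}-P_E$, and suppose the Borel set $G$ of points of differentiability where both alternatives fail has positive measure. By Alexandrov's theorem [10, Theorem 13.51], $G$ has a density point $u\in G$ such that

$$\nabla\sigma(u')=y+H(u'-u)+o(\|u'-u\|),\quad u'\in G,$$

with $H$ symmetric and positive semidefinite. Put $v:=g(y)$, so $v\ne0$ and $\langle u,v\rangle=0$.

Given $\xi\in X$, choose $t_k\downarrow0$ and $u_k=u+t_k\xi+o(t_k)$ in $G$. Since $g$ is Lipschitz,

$$0=\langle u_k,g(\nabla\sigma(u_k))\rangle=\langle u,g(y+t_kH\xi)\rangle+t_k\langle\xi,v\rangle+o(t_k).$$

If $H\xi=0$ or $H\xi=v$, then $g(y+t_kH\xi)$ is a multiple of $v$, and we conclude $\langle\xi,v\rangle=0$. The first case shows $v\perp\ker H$, so $v=H\xi$ for some $\xi$. The second then gives $\langle\xi,H\xi\rangle=0$. Hence $v=0$, a contradiction. □

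**Theorem 6.** *Suppose $n\ge2$, $q\ge1$ is not an even integer, and $C_1,\dots,C_m$ are compact convex sets all of whose tangent cones are polyhedral. Then $\sum_ic_i\,d^q(\cdot,C_i)=0$ if and only if $\sum_ic_i[C_i]=0$.*

*Proof.* "⇐": Proposition 1. "⇒": Let $\sigma_i$ be the support function of $C_i$. Almost every $u$ satisfies the conclusion of Proposition 11 for all pairs $(C_i,C_j)$. By Proposition 7 and $n\ge2$, we may also assume that $u/\|u\|$ is not the linear part of an exceptional function. Fix such a $u$, and let $y$ be one of the points $\nabla\sigma_i(u)$.

By Proposition 9, we may apply Proposition 10 to the normal cones at $y$ and the vectors $v_j$, where $y\notin C_j$. The resulting set $Z$ is closed and symmetric, and $u\notin Z$. If $\mu_y(u)\ne0$, then $\langle u,\cdot-y\rangle/\|u\|$ would be exceptional. Hence

$$\sum_{j:\,\nabla\sigma_j(u)=y}c_j=\mu_y(u)=0.$$

Since $\sigma_j(u)=\langle u,\nabla\sigma_j(u)\rangle$, we get $\sum_jc_j\,\theta(\sigma_j(u))=0$ for every continuous $\theta:\mathbb R\to\mathbb R$. By continuity, this holds for all $u$, and then for arbitrary functions $\theta$. In particular, $\sum_jc_j=0$.

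The last step is the classical one (compare [6]). Fix $z$ and let $E_j:=\{u:\sigma_j(u)\le\langle u,z\rangle-1\}$. These closed convex sets satisfy $\sum_jc_j[E_j]=0$, and $E_j\ne\emptyset$ exactly when $z\notin C_j$. Fact 1 gives $\sum_{z\notin C_j}c_j=0$, so $\varphi(z)=0$. □

*Example 3.* For even $q$, Theorem 6 fails already for singletons: $\sum_{k=0}^{q+1}(-1)^k\binom{q+1}k\|x-ke\|^q=0$, $\forall x,e\in X$.

*Remark 3.* We expect the conclusion of Theorem 3 to hold for arbitrary closed convex cones in Euclidean space whenever $q$ is not an integer, but have not proved this for $q>2$. The difficulty is that a nonzero point $y\in K_i^\ominus$ may also lie in $K_j$. Then $v_j=y$, and Proposition 9 carries no information, because $f_y$ is already constant in the direction $y$.
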